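\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\let\phi\varphi
\def\X{\mathcal X}
\def\N{\mathbb N}
\def\C{\mathcal C}
\def\P{\mathcal P}
\def\geklz{\ge_{\scriptscriptstyle KL}}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem*{definition}{Definition}

\title{A Short Proof that Countable Mixtures Suffice in the\\
Nonrealizable Case of the Sequence Prediction Problem}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Symbols from a finite alphabet arrive one at a time from an unknown
stochastic source, and a forecaster has to announce a probability
distribution for each symbol before seeing it. The forecaster is given an
arbitrary set $\C$ of predictors, and wants the expected average KL error
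to vanish on every source on which the error of some element of $\C$
vanishes. D.~Ryabko proved that if this can be done at all, then it can be
done by a mixture of countably many elements of $\C$. We give a
self-contained proof of this theorem that consists of one maximization over
a compact convex set and one application of Jensen's inequality. The idea
is to use, at each time horizon, the four points property of Csisz\'ar and
Tusn\'ady. The proof also gives a finite-time form of the theorem, with a
logarithmic remainder that cannot be removed. In the realizable case, it
reduces the leading term of the known bound on the excess loss of a mixture
from $8\log n$ to $\log n$.
\end{abstract}

\section{Introduction}
An unknown probability measure $\nu$ produces symbols $x_1,x_2,\dots$ from
a finite alphabet, and at each step we have to estimate the conditional
distribution of the symbol that comes next. A rule for doing so is the same
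thing as a probability measure on infinite sequences. Suppose that we have
a set $\C$ of such rules, and believe only that one of them is
asymptotically accurate on the data. We would like a single rule that is
asymptotically accurate whenever this belief is correct. If $\C$ is
countable, it is enough to mix its elements with positive weights. If $\C$
is uncountable, the desired rule may not exist. The main theorem of
\citet{Ryabko:11} says that, for error measured by expected average
Kullback--Leibler (KL) divergence, whenever the rule exists it can be taken
to be a mixture over a countable subset of $\C$. Nothing is assumed about
$\C$, not even measurability.

The corresponding result for the realizable case, $\nu\in\C$, had been
obtained by \citet{Ryabko:10}. It was later extended to sets $\C$ on which
the error cannot be made to vanish \citep{Ryabko:17}, and to finite time
\citep{Ryabko:19}. These results are collected in the monograph
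\citep{Ryabko:20}, where the problem above is called the middle case and
the result for it remains asymptotic. The only proof of the theorem known
to us is the covering argument of \citet[Section~7]{Ryabko:11}. It assigns
to each predictable source a set of words on which two likelihood ratios
are controlled, and covers these sets greedily. It then tunes two auxiliary
rates so that the uncovered words have small probability. The loss on those
words is bounded with the help of a regularizer, which finally has to be
rebuilt from elements of $\C$.

The proof given here needs none of these steps. Given any predictor $\rho$,
we take, for each $n$, a mixture of elements of $\C$ that nearly maximizes
the likelihood when the first $n$ symbols are drawn from $\rho$. A weighted
sum $\phi$ of these mixtures satisfies
\begin{equation}\label{eq:intro}
 d_n(\nu,\phi)\le d_n(\nu,\mu)+d_n(\nu,\rho)+O(\log n)
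\end{equation}
uniformly over all sources $\nu$ and all $\mu\in\C$, where $d_n$ is the KL
divergence over $n$ steps. The theorem follows at once: if $\mu$ and $\rho$
both have error $o(n)$ on $\nu$, then so does $\phi$.

The tool behind~\eqref{eq:intro} is classical. If $q$ minimizes the KL
divergence $D(\rho\|\cdot)$ over a convex set of distributions on a finite
space, and the minimum is finite, then
$D(\nu\|q)\le D(\nu\|\mu)+D(\nu\|\rho)$ for every $\mu$ in this set and
every $\nu$. This is the \emph{four points property} of
\citet{Csiszar:84}, introduced to analyse alternating minimization; see
also \citet[Theorem~3.4]{Csiszar:04}. The minimizer is known as the reverse
information projection, and its first-order optimality condition is
familiar from mixture estimation \citep{Lindsay:83,Li:99}. We reproduce the
short standard derivation of the property inside our proof, so that no
result has to be quoted. A related argument is due to \citet{Komaki:11},
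who minimizes the divergence in its other argument to show that, on a fixed
finite space and for sources inside the model, every predictor is matched
by a limit of Bayesian ones. Building one mixture for each horizon and
adding these up with weights is retained from \citet{Ryabko:10,Ryabko:11}.
Our contribution is the observation that the four points property replaces
everything else in the original proof, together with the finite-time
statements that result.

\section{Notation and Definitions}
The alphabet $\X$ is finite, $\N=\{1,2,\dots\}$, and $\log$ is to base~2.
Write $\P$ for the set of Borel probability measures on $\X^\infty$. For
$\mu\in\P$ and a word $x\in\X^n$, let $\mu(x)$ be the $\mu$-probability
that the sequence begins with $x$. The error of a predictor $\rho\in\P$ on
a source $\nu\in\P$ over $n$ steps is
\begin{equation}\label{eq:kl}
 d_n(\nu,\rho):=\sum_{x\in\X^n:\ \nu(x)>0}\nu(x)\log\frac{\nu(x)}{\rho(x)}
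 \ \in[0,\infty].
\end{equation}
It is infinite exactly when $\rho(x)=0<\nu(x)$ for some $x\in\X^n$. By the
chain rule, it equals the $\nu$-expected sum of the KL divergences between
the true and the forecast distributions of the next symbol at steps
$1,\dots,n$.

\begin{definition}
Put $l_{KL}(\nu,\rho):=\limsup_{n\to\infty}\frac1n d_n(\nu,\rho)$. The
measure $\rho$ \emph{predicts} $\nu$ (in expected average KL divergence) if
$l_{KL}(\nu,\rho)=0$. The relation $\rho\geklz\mu$ means that every
$\nu\in\P$ predicted by $\mu$ is also predicted by $\rho$.
\end{definition}

Throughout, $\C$ is an arbitrary non-empty subset of $\P$.

\begin{definition}
A \emph{countable mixture over $\C$} is a measure $\sum_{k\in\N}v_k\mu_k$,
where the $\mu_k\in\C$ need not be distinct, $v_k>0$ and $\sum_k v_k=1$.
\end{definition}

\section{Sequence Prediction Problems}
\citet{Ryabko:11} considers three increasingly strong requirements on a
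predictor $\rho$. We keep his numbering.

\medskip\noindent{\bf Problem 1} (realizable case). The measure $\rho$ has
to predict each $\mu\in\C$.

\smallskip\noindent{\bf Problem 2} (non-realizable case). The measure
$\rho$ has to satisfy $\rho\geklz\mu$ for each $\mu\in\C$.

\smallskip\noindent{\bf Problem 3} (fully agnostic case). The measure
$\rho$ has to satisfy $l_{KL}(\nu,\rho)\le l_{KL}(\nu,\mu)$ for each
$\mu\in\C$ and each $\nu\in\P$.

\medskip
The theorem to be proved concerns Problem~2, but the proof has consequences
for all three.

\section{Prediction in Expected Average KL Divergence}

\begin{theorem}[\citealp{Ryabko:11}]\label{th:main}
Suppose that some $\rho\in\P$ satisfies $\rho\geklz\mu$ for all $\mu\in\C$.
Then some countable mixture $\phi$ over $\C$ satisfies $\phi\geklz\mu$ for
all $\mu\in\C$.
\end{theorem}

We obtain it from the following bound, in which nothing is assumed
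about~$\rho$.

\begin{theorem}\label{th:fin}
Let $\rho\in\P$, and let $w_n$, $n\in\N$, be positive numbers that sum
to~$1$. There is a countable mixture $\phi$ over $\C$ such that
\begin{equation}\label{eq:main}
 d_n(\nu,\phi)\le d_n(\nu,\mu)+d_n(\nu,\rho)+\log\frac{2}{w_n}
\end{equation}
for all $n\in\N$, $\mu\in\C$ and $\nu\in\P$.
\end{theorem}

Both theorems are proved in Section~\ref{s:pr}, which uses nothing from the
rest of the present section. Here we record what~\eqref{eq:main} gives for
Problems~1 and~3.

\begin{corollary}\label{th:cor}
For every $\rho\in\P$ there is a countable mixture $\phi$ over $\C$ with
the following properties.
\begin{itemize}
\item[(i)] For all $\mu\in\C$ and $n\ge2$ we have
$d_n(\mu,\phi)\le d_n(\mu,\rho)+\log n+2\log\log n+c$, where $c$ is an
absolute constant. In particular, if $\rho$ solves Problem~1 then so
does~$\phi$.
\item[(ii)] If $\rho$ solves Problem~3, then
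$l_{KL}(\nu,\phi)\le2\inf_{\mu\in\C}l_{KL}(\nu,\mu)$ for all $\nu\in\P$.
\end{itemize}
\end{corollary}
\begin{proof}
Apply Theorem~\ref{th:fin} with $w_n$ proportional to $1/(n\log^2(n+1))$.
Setting $\nu=\mu$ in~\eqref{eq:main} gives~(i). Dividing~\eqref{eq:main} by
$n$ and taking upper limits gives
$l_{KL}(\nu,\phi)\le l_{KL}(\nu,\mu)+l_{KL}(\nu,\rho)$ for every
$\mu\in\C$, and hence~(ii).
\end{proof}

Statement~(i) strengthens the finite-time theorem of
\citet{Ryabko:19,Ryabko:20}, whose remainder is $8\log n+O(\log\log n)$,
with constants that depend on $|\X|$. Statement~(ii) complements the
example of \citet{Ryabko:16}, in which a predictor with vanishing average
regret exists, but every Bayesian predictor at least doubles the loss of
the best element of $\C$ on some source.

Next we show that the remainder in~\eqref{eq:main} has the right form.
Theorem~\ref{th:fin} allows any remainder $g_n$ such that
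$\sum_n2^{-g_n}\le1/2$. Up to two bits, this condition is also necessary.

\begin{proposition}\label{th:lb}
Let $\X=\{0,1\}$. There are $\C\subset\P$ and $\rho\in\P$ with the
following property. If a countable mixture $\phi$ over $\C$ and real
numbers $g_n$ satisfy
$d_n(\nu,\phi)\le d_n(\nu,\mu)+d_n(\nu,\rho)+g_n$ for all $n\in\N$,
$\mu\in\C$ and $\nu\in\P$, then $\sum_n2^{-g_n}\le2$. In particular,
$g_n-\log n$ is not bounded above.
\end{proposition}
\begin{proof}
Let $\mu_k$ give probability $2^{-k}$ to the sequence $0^k111\dots$ and the
remaining probability to $111\dots$. Put $\C:=\{\mu_k:k\in\N\}$, and let
$\rho$ be concentrated on $000\dots$. Collecting equal terms, write
$\phi=\sum_kv_k\mu_k$ with $v_k\ge0$ and $\sum_kv_k=1$. For $\nu=\rho$ and
$\mu=\mu_n$ the assumed inequality reads $-\log\phi(0^n)\le n+g_n$.
Therefore
\[
 \sum_{n}2^{-g_n}\le\sum_n2^n\phi(0^n)
 =\sum_k v_k\sum_{n=1}^k2^{n-k}\le2 .
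\]
The last assertion holds because the harmonic series diverges.
\end{proof}

\section{Discussion}
Inequality~\eqref{eq:main} explains why countable mixtures suffice for
Problems~1 and~2 but can fail for Problem~3. Apart from a logarithmic term,
the price of replacing an arbitrary predictor by a mixture over $\C$ is at
most $\inf_{\mu\in\C}d_n(\nu,\mu)$, the divergence of the source from the
model. This quantity is zero for the sources of Problem~1 and sublinear for
those of Problem~2. Only in Problem~3 can it grow linearly.

Like the original construction, ours starts from a predictor $\rho$, so it
does not tell how to find a good prior when no good predictor is known.
Note also that the source in Proposition~\ref{th:lb} lies outside $\C$. The
proposition therefore does not decide whether a logarithmic remainder is
needed in the realizable case, where the lower bound of \citet{Ryabko:19}
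may grow arbitrarily slowly.

\section{Proof of Theorems~\ref{th:main} and~\ref{th:fin}}\label{s:pr}

\begin{proof}[Proof of Theorem~\ref{th:fin}]
\emph{Step 1: a mixture for the horizon $n$.} Fix $n$ and put
\[
 A_n:=\{x\in\X^n:\ \rho(x)\mu(x)>0\text{ for some }\mu\in\C\}.
\]
Regard each finite convex combination of elements of $\C$ as a vector in
$[0,1]^{\X^n}$, and let $K$ be the closure of the set of these vectors. The
set $K$ is convex and compact. Let $q\in K$ maximize over $K$ the
continuous function
\[
 F(p):=\prod_{x\in A_n}p(x)^{\rho(x)}
\]
(an empty product equals~$1$). Then $q(x)>0$ for all $x\in A_n$. Indeed, if
$A_n$ is not empty, choose for each of its words a measure in $\C$ that
gives this word positive probability. At the average of these measures $F$
is positive, so $F(q)>0$.

For $\mu\in\C$ and $t\in[0,1]$ the vector $(1-t)q+t\mu$ lies in $K$, so the
right derivative of $\ln F((1-t)q+t\mu)$ at $t=0$ is not positive:
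\[
 \sum_{x\in A_n}\rho(x)\,\frac{\mu(x)-q(x)}{q(x)}\le0 .
\]
Hence
\begin{equation}\label{eq:opt}
 \sum_{x\in A_n}\frac{\rho(x)\mu(x)}{q(x)}\le1
 \qquad\text{for all }\mu\in\C .
\end{equation}
Since $q$ is positive on the finite set $A_n$, the definition of $K$
provides a finite convex combination $\phi_n\in\P$ of elements of $\C$ such
that $\phi_n(x)\ge q(x)/2$ for all $x\in A_n$.

\medskip
\emph{Step 2: summing over the horizons.} The measure
$\phi:=\sum_{n\in\N}w_n\phi_n$ is a countable mixture over $\C$. Since
$\phi\ge w_n\phi_n$, it is positive on $A_n$, and~\eqref{eq:opt} gives
\begin{equation}\label{eq:key}
 \sum_{x\in A_n}\frac{\rho(x)\mu(x)}{\phi(x)}\le\frac2{w_n}
 \qquad\text{for all }n\in\N,\ \mu\in\C .
\end{equation}

\medskip
\emph{Step 3: the error of $\phi$.} Fix $n\in\N$, $\mu\in\C$ and
$\nu\in\P$. We may assume that $d_n(\nu,\mu)$ and $d_n(\nu,\rho)$ are
finite, since otherwise~\eqref{eq:main} is trivial. Then $\mu$ and $\rho$
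are positive on $B:=\{x\in\X^n:\nu(x)>0\}$, so that $B\subset A_n$.
By~\eqref{eq:kl}, Jensen's inequality and~\eqref{eq:key},
\begin{align*}
 d_n(\nu,\phi)-d_n(\nu,\mu)-d_n(\nu,\rho)
 &=\sum_{x\in B}\nu(x)\log\frac{\rho(x)\mu(x)}{\nu(x)\phi(x)}\\
 &\le\log\sum_{x\in B}\frac{\rho(x)\mu(x)}{\phi(x)}
 \le\log\frac2{w_n}.\qedhere
\end{align*}
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:main}]
Take $\phi$ from Theorem~\ref{th:fin} with $w_n=1/(n(n+1))$. If $\mu\in\C$
predicts $\nu\in\P$, then so does $\rho$, because $\rho\geklz\mu$. All
three terms on the right-hand side of~\eqref{eq:main} are then $o(n)$, so
$\phi$ predicts $\nu$. Thus $\phi\geklz\mu$ for every $\mu\in\C$.
\end{proof}

\begin{thebibliography}{11}

\bibitem[Csisz\'ar and Shields(2004)]{Csiszar:04}
I.~Csisz\'ar and P.~C. Shields.
Information theory and statistics: A tutorial.
\emph{Foundations and Trends in Communications and Information Theory},
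1(4):417--528, 2004.

\bibitem[Csisz\'ar and Tusn\'ady(1984)]{Csiszar:84}
I.~Csisz\'ar and G.~Tusn\'ady.
Information geometry and alternating minimization procedures.
\emph{Statistics and Decisions}, Supplement Issue 1:205--237, 1984.

\bibitem[Komaki(2011)]{Komaki:11}
F.~Komaki.
Bayesian predictive densities based on latent information priors.
\emph{Journal of Statistical Planning and Inference}, 141:3705--3715, 2011.
arXiv:1009.5072.

\bibitem[Li(1999)]{Li:99}
J.~Q. Li.
\emph{Estimation of Mixture Models}.
PhD thesis, Yale University, 1999.

\bibitem[Lindsay(1983)]{Lindsay:83}
B.~G. Lindsay.
The geometry of mixture likelihoods: A general theory.
\emph{Annals of Statistics}, 11(1):86--94, 1983.

\bibitem[Ryabko(2010)]{Ryabko:10}
D.~Ryabko.
On finding predictors for arbitrary families of processes.
\emph{Journal of Machine Learning Research}, 11:581--602, 2010.

\bibitem[Ryabko(2011)]{Ryabko:11}
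D.~Ryabko.
On the relation between realizable and nonrealizable cases of the sequence
prediction problem.
\emph{Journal of Machine Learning Research}, 12:2161--2180, 2011.
arXiv:1005.5603.

\bibitem[Ryabko(2016)]{Ryabko:16}
D.~Ryabko.
Things Bayes can't do.
In \emph{Algorithmic Learning Theory}, 2016. arXiv:1610.08239.

\bibitem[Ryabko(2017)]{Ryabko:17}
D.~Ryabko.
Universality of Bayesian mixture predictors.
In \emph{Algorithmic Learning Theory}, PMLR 76:57--71, 2017.

\bibitem[Ryabko(2019)]{Ryabko:19}
D.~Ryabko.
On asymptotic and finite-time optimality of Bayesian predictors.
\emph{Journal of Machine Learning Research}, 20(149):1--24, 2019.
See also arXiv:1812.08292.

\bibitem[Ryabko(2020)]{Ryabko:20}
D.~Ryabko.
\emph{Universal Time-Series Forecasting with Mixture Predictors}.
Springer, 2020. arXiv:2010.00297.

\end{thebibliography}
\end{document}
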